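# Splitting Markov Equivalent Directed Acyclic Graphs Consistent with Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how evenly the direction of a single edge can split the directed acyclic graphs (DAGs) in a Markov equivalence class (MEC) that are consistent with given background knowledge. For complete graphs this is the balanced pair problem for posets, for which Kahn and Saks proved a constant lower bound. In this paper, we solve the problem for general MECs up to a constant factor. Whenever $N\ge2$ DAGs remain, some edge takes each of its directions in at least $N/(1300d)$ of them, where $d$ is the number of leaves of the largest induced star in the undirected part of the MEC. The dependence on $d$ is optimal. In particular, the true DAG can be identified by asking for $O(d\log N)$ edge directions, and for an optimal $O(d\log N/\log(d+1))$ on average. The main ingredient is a new entropy inequality for arbitrary distributions on the linear extensions of a poset.

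## 1 Introduction

Observational data determine a causal DAG only up to its Markov equivalence class. The class can be narrowed by *background knowledge*, which prescribes the directions of some edges (Meek, 1995). Counting the DAGs that remain is #P-hard (Wienöbst et al., 2021). Sharma (2023) showed that they can be counted in time $O(k!\,k^2n^4)$ on $n$ nodes. Here $k$ is the *max-clique-knowledge*: the largest number of vertices of a clique that are covered by prescribed edges inside that clique.

**Acquiring background knowledge.** Sharma points out that comparing the counts before and after new information arrives measures the value of that information. This suggests a question about the counts themselves: *is there always an edge whose direction is worth asking for?* We want an edge for which either answer, say from a domain expert, eliminates a fixed fraction of the remaining DAGs.

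There is an obvious obstruction. A star with $d$ leaves represents $d+1$ DAGs, and each edge points to the center in only one of them. Our goal is to show that large induced stars are the only obstruction.

### 1.1 Our Contributions

The *balance* of an edge is the fraction of the remaining DAGs in which it takes its less frequent direction. The *star number* $d$ is the largest number of pairwise non-adjacent neighbors of a vertex in the undirected part of the MEC.

**Main result.** If at least two DAGs remain, then some edge has balance at least $1/(1300d)$ (Theorem 3.2). The bound does not depend on the number of nodes, the sizes of the cliques, or the background knowledge. With no background knowledge, it improves to $1/(3d)$.

The proof uses an inequality of independent interest (Theorem 5.1). Let a poset $P$ have $e(P)$ linear extensions, and draw one of them from *any* distribution. If each pair is inverted, relative to a fixed extension, with probability at most $\varepsilon$, then the entropy is $O(\varepsilon\log(1/\varepsilon))\cdot\log e(P)$.

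**Discussion and evaluation.** For every $d$ there is an instance whose best balance is $1/(d+2)$, so our bound has the right order. It also characterizes the hereditary graph classes on which $O(\log N)$ questions suffice to identify one of $N$ remaining DAGs: they are the classes of bounded star number (Section 6).

### 1.2 Related Work

For a complete graph ($d=1$), the remaining DAGs are the linear extensions of a poset, and the 1/3–2/3 conjecture predicts an edge of balance at least $1/3$. Kahn and Saks (1984) proved the bound $3/11$, and Kahn and Linial (1991) gave a simpler proof of a weaker bound. Brightwell et al. (1995) obtained $(5-\sqrt5)/10$, which Aires et al. (2026) improved slightly. We do not improve these constants for $d=1$. These proofs rely on the convex geometry of the *uniform* distribution on linear extensions, whereas the order on a clique of a general MEC can be far from uniform.

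For trees, the problem is to locate a root by edge queries, where the dependence on the maximum degree is well understood (see Emamjomeh-Zadeh et al., 2016). Balanced pairs have also been studied in antimatroids (Eppstein, 2014) and Coxeter groups (Gaetz and Gao, 2020). Eppstein's results include elimination orderings of some chordal graphs, but they count orderings rather than orientations and allow non-adjacent pairs. We are not aware of an earlier balance theorem for general MECs.

Leighton and Moitra (2011) and Acan et al. (2019) showed that a random permutation in which all pairs are biased loses a constant fraction of the entropy $\log n!$. We need a bound relative to $\log e(P)$, which can be much smaller than $n$. For this we use the connection between $e(P)$ and graph entropy, found by Kahn and Kim (1995) and sharpened by Cardinal et al. (2013).

We also borrow three smaller devices. The tree in Section 4 is a component of the forest of covered edges used by Choo et al. (2022). The count of records in the proof of Lemma 5.3 follows the usual analysis of Quicksort. The gaps in the proof of Lemma 5.4 appear in Yao (2004).

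## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. For a vertex or a set of vertices $A$, we write $\Gamma(A)$ for its neighbors outside $A$. Entropy is denoted by $H$ and uses natural logarithms.

**AMOs.** An *acyclic moral orientation* (AMO) of an undirected graph is an acyclic orientation in which the parents of each vertex form a clique. The undirected edges of the essential graph of an MEC form a chordal graph $G$, and the DAGs in the MEC correspond bijectively to the AMOs of $G$ (Andersson et al., 1997). We therefore work with chordal graphs, which need not be connected. We use two standard facts.

- **(F1)** If $v_0,\dots,v_j$ is an induced path and an AMO contains $v_0\to v_1$, then it contains $v_0\to v_1\to\dots\to v_j$. Hence an AMO of a connected graph has a unique source, from which every vertex is reachable.
- **(F2)** An orientation of a chordal graph with no directed triangle is acyclic, because a chord of a directed cycle yields a shorter directed cycle.

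**Background knowledge and balance.** Background knowledge is a set $\mathcal K$ of oriented edges of $G$, and $\mathrm{AMO}(G,\mathcal K)$ is the set of AMOs containing $\mathcal K$. For a uniformly random $\alpha\in\mathrm{AMO}(G,\mathcal K)$, define
$$\delta(G,\mathcal K)=\max_{uv\in E_G}\ \min\{\Pr(u\to v\in\alpha),\ \Pr(v\to u\in\alpha)\}.$$

**Posets.** We write $P[R]$ for the subposet of $P$ induced on $R$. The following lemma restates the inequality $nH(\bar P)\le2\log e(P)$ for the graph entropy of the incomparability graph.

**Lemma 2.1** (Cardinal et al., 2013, Theorem 2). *Every finite poset $P$ has a random chain $X$ such that the numbers $a_z=\Pr(z\in X)$ are positive and satisfy $\sum_{z\in P}\ln(1/a_z)\le2\ln e(P)$.*

## 3 Main Result

We begin with a formal statement of the problem of acquiring background knowledge.

**Problem 3.1 (Identifying a DAG by edge queries).**

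**INPUT:** A chordal graph $G$, background knowledge $\mathcal K$, and an oracle that returns the direction of any queried edge in an unknown $\alpha\in\mathrm{AMO}(G,\mathcal K)$.

**OUTPUT:** The orientation $\alpha$.

The best query is guaranteed to eliminate a fraction $\delta(G,\mathcal K)$ of the candidates.

**Theorem 3.2 (Main result).** *Let $G$ be a chordal graph of star number at most $d$, and suppose that $N=\#\mathrm{AMO}(G,\mathcal K)\ge2$. Then*
$$\delta(G,\mathcal K)\ \ge\ \frac1{1300\,d}.$$
*If $\mathcal K=\varnothing$, then $\delta(G,\mathcal K)\ge1/(3d)$.*

**Corollary 3.3.** *Repeatedly querying an edge of maximum balance solves Problem 3.1 with at most $1300d\ln N$ queries. For uniformly random $\alpha$, the expected number of queries is at most $1300d\ln N/\ln(1300d)$.*

Call $(G,\mathcal K)$ *reduced* if $G$ is connected, $\#\mathrm{AMO}(G,\mathcal K)\ge2$, and no vertex is the source of every member of $\mathrm{AMO}(G,\mathcal K)$.

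**Proposition 3.4.** *If $\#\mathrm{AMO}(G,\mathcal K)\ge2$, then there is a reduced pair $(G',\mathcal K')$ such that $G'$ is an induced subgraph of $G$ and $\delta(G',\mathcal K')\le\delta(G,\mathcal K)$.*

It thus suffices to treat reduced pairs. Suppose that every edge has small balance. In Section 4, we find a clique and an event of probability about $1/d$, on which a large random part of the clique is ordered uniformly subject to $\mathcal K$. In Section 5, we show that this order has too much entropy for all its pairs to be predictable. Section 6 gives the matching examples. All proofs omitted from the main text appear in the Supplementary Material.

## 4 The Reduction to a Clique

Throughout this section, $(G,\mathcal K)$ is reduced, $G$ has star number at most $d$, and $\delta(G,\mathcal K)\le\varepsilon<1/(3d)$. We write $\Omega=\mathrm{AMO}(G,\mathcal K)$.

Let $D$ give each edge its more frequent direction. Since $3\varepsilon<1$, any three edges of $D$ occur together in some member of $\Omega$. So $D$ has no directed triangle and no vertex with two non-adjacent parents. By (F2), $D\in\Omega$. Let $s$ be its source.

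**Definition 4.1.** Let $T$ be the set of vertices $v$ such that every proper ancestor of $v$ in $D$ is a parent of $v$ in $D$.

**Observation 4.2.** *There is a tree on $T$, rooted at $s$, such that the parents in $D$ of each $v\in T$ are exactly its proper ancestors in the tree. This tree has at most $d$ leaves.*

In particular, two vertices of $T$ are adjacent in $G$ if, and only if, one is a tree ancestor of the other. Also, $D$ directs all edges between $T$ and its complement away from $T$. Other members of $\Omega$ may direct edges into $T$. The next lemma controls this with one edge per component.

**Lemma 4.3.** *For each connected component $A$ of $G-T$, there is an edge $p\to q$ of $D[T]$ such that no $\alpha\in\Omega$ containing $p\to q$ has an edge directed from $A$ into $T$.*

A *branch* is the vertex set of a root-to-leaf path of the tree. Every branch is a clique of $G$. A branch is *free* if one of its tree edges, directed as in $D$, is not in $\mathcal K$.

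For a branch $Q$, let $P_Q$ be the partial order generated by the edges of $\mathcal K$ inside $Q$. Every $\alpha\in\Omega$ orders $Q$ by a linear extension of $P_Q$. If $Q$ is free, then $P_Q$ is not a chain: the endpoints of a tree edge outside $\mathcal K$ are consecutive in the order of $D$, so they are incomparable.

**Lemma 4.4.** *For every $\alpha\in\Omega$, there is a free branch $Q$ such that $\alpha$ has no edge directed from $T\setminus Q$ into $Q$.*

Together, these lemmas give the reduction.

**Lemma 4.5.** *There are a free branch $Q$, an event $\mathcal E\subseteq\Omega$, and sets $R(\alpha)\subseteq Q$ for $\alpha\in\mathcal E$, such that:*

1. *$\Pr(\mathcal E)\ge(1-d\varepsilon)/d$.*
2. *$R(\alpha)$ contains $s$ and every $x\in Q$ with $s\to x\in\alpha$.*
3. *Conditioned on $\mathcal E$ and on $R(\alpha)=R$, the order of $\alpha$ on $R$ is a uniformly random linear extension of $P_Q[R]$.*

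*Proof.* For a branch $Q$, let $\mathcal E_Q$ be the event that no edge is directed from $\Gamma(s)\setminus Q$ into $Q$. At most $d$ components of $G-T$ contain a neighbor of $s$. By Lemma 4.3, with probability at least $1-d\varepsilon$ none of them directs an edge into $T$. In that case, Lemma 4.4 shows that $\mathcal E_Q$ holds for some free branch $Q$. There are at most $d$ branches, so item 1 holds with $\mathcal E=\mathcal E_Q$ for some free $Q$.

Order $Q$ by $\alpha\in\mathcal E$. Let $R(\alpha)$ be the longest final segment in which no vertex has a parent outside $Q$. Suppose that $x=s$, or that $x\in Q$ and $s\to x\in\alpha$. A parent of $x$ outside $Q$ would be adjacent to $s$, which $\mathcal E$ excludes. This proves item 2.

For item 3, replace the order of $\alpha$ on $R=R(\alpha)$ by any linear extension of $P_Q[R]$. The resulting orientation $\alpha'$ contains $\mathcal K$. Each vertex outside $R$ is a parent of all of $R$ or of none of $R$, so no directed triangle is created. The parents of a vertex of $R$ remain inside the clique $Q$, and all other parent sets are unchanged. Thus $\alpha'\in\Omega$ by (F2). Only edges inside $R$ have changed, so $\alpha'\in\mathcal E$ and $R(\alpha')=R$.

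Now group the orientations in $\{\alpha\in\mathcal E:R(\alpha)=R\}$ by their edges not inside $R$. Each group realizes every linear extension of $P_Q[R]$ exactly once. ∎

The Kahn–Saks theorem gives a balanced pair in each $P_Q[R]$ that is not a chain. That pair depends on $R$, and we have no bound in terms of $d$ on the number of possible sets $R$. We therefore compare entropies, which can be averaged over $R$.

## 5 Entropy Analysis

**Theorem 5.1 (Entropy bound).** *Let $P$ be a finite poset, $\pi$ a linear extension of $P$, and $0<\varepsilon\le1/2$. Let $\sigma$ be a random linear extension of $P$, with any distribution. Suppose that each pair of elements is ordered differently by $\sigma$ and $\pi$ with probability at most $\varepsilon$. Then*
$$H(\sigma)\ \le\ 16\,\varepsilon\ln(220/\varepsilon)\cdot\ln e(P).$$

We prove this by guessing each element of $\sigma$ from the set of elements that precede it. Identify $P$ with $[n]$ so that $\pi$ is the natural order. Let $X$ and $a_z$ be as in Lemma 2.1. Put $a_0=1$ and $L_z=\ln\frac1{a_{z-1}a_z}$, so that
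$$\sum_{z=1}^nL_z\le4\ln e(P).\tag{1}$$

Given a chain $Y$ of $P$, cut $[n]$ immediately after each element of $Y$. We call the resulting intervals the *cells* of $Y$. Each cell has two *ends*, its minimum and its maximum, which we count separately even when they coincide.

Let $I$ be the set of elements in a prefix of a linear extension. Given $I$, the chain $Y$ *points to* the cell that begins at $1+\max((Y\cap I)\cup\{0\})$, if there is such a cell. For $J\subseteq[n]$, let $m_I(J)$ be the expected number of ends in $J$ of the cell to which $X$ points. Thus $m_I$ is a measure on $[n]$ of total mass at most 2.

Let $X_1,X_2,\dots$ be independent copies of $X$, also independent of $\sigma$. Almost surely they cover $[n]$, so the following procedure terminates.

> **Algorithm 1:** Guess$(I)$
>
> 1. Set $J\leftarrow[n]$.
> 2. For $t=1,2,\dots$, as long as $|J|>1$:
>    - Split $J$ into its nonempty intersections with the cells of $X_t$. If there is only one piece, go to the next $t$.
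>    - Otherwise, replace $J$ by the piece $J'$ with probability
>      $$(1-\varepsilon)\,\mathbf 1[X_t\text{ points to the cell containing }J']+\varepsilon\,\frac{m_I(J')}{m_I(J)},$$
>      where $0/0=0$. With the remaining probability, stop without output.
> 3. Return the element of $J$.

For fixed $X_1,X_2,\dots$, let $\varphi(z\mid I)$ be the probability that Algorithm 1 returns $z$. Let $I_z$ be the set of elements preceding $z$ in $\sigma$. A chain *errs on $z$* if, given $I_z$, it does not point to the cell containing $z$.

**Observation 5.2.** *A fixed chain $Y$ errs on $z$ with probability at most $2\varepsilon$. If $z\in Y$, it never errs on $z$.*

*Proof.* The set $Y\cap I_z$ is an initial segment of $Y$. So $Y$ errs only if the last element of $Y\cap[z-1]$ follows $z$ in $\sigma$, or the first element of $Y\setminus[z-1]$ precedes $z$ in $\sigma$. Each event requires a fixed pair to be inverted. Neither is possible when $z\in Y$. ∎

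The next lemma bounds the cost of guessing $z$. The difficulty is that the cost of recovering from an error depends on $m_{I_z}$, and so is correlated with the error. The proof compares $m_{I_z}$ with a measure that does not depend on $\sigma$.

**Lemma 5.3.** *With the expectation taken over $\sigma$ and the chains $X_t$,*
$$\mathbb E\ln\frac1{\varphi(z\mid I_z)}\ \le\ \bigl(16+4\ln(4/\varepsilon)\bigr)\,\varepsilon L_z.$$

*Proof of Theorem 5.1.* Fix the chains. Since $\sum_z\varphi(z\mid I)\le1$ for every $I$, the products $\prod_z\varphi(z\mid I_z)$ sum to at most 1 over all linear extensions. Gibbs' inequality gives $H(\sigma)\le\sum_z\mathbb E_\sigma\ln(1/\varphi(z\mid I_z))$. Now average over the chains, and apply Lemma 5.3, inequality (1), and $4\exp(4)<220$. ∎

We also need a lower bound, which says that a random subposet keeps a constant fraction of the entropy.

**Lemma 5.4.** *Let $R$ be a random subset of a finite poset $P$ such that $\Pr(x,y\in R)\ge\gamma$ for all distinct $x,y\in P$. Then $\mathbb E\ln e(P[R])\ge\frac\gamma6\ln e(P)$.*

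*Proof of Theorem 3.2.* By Proposition 3.4, we may assume that $(G,\mathcal K)$ is reduced. Suppose that $\delta(G,\mathcal K)\le\varepsilon=1/(1300d)$, and take $Q$, $\mathcal E$ and $R$ from Lemma 4.5. Then $\Pr(\mathcal E)\ge1299\varepsilon$.

Condition on $\mathcal E$. Let $\sigma$ and $\pi$ be the orders of $\alpha$ and $D$ on $Q$. They disagree on any given pair with probability at most $\eta=1/1299$. Since $P_Q$ is not a chain, $\ln e(P_Q)>0$, and Theorem 5.1 gives
$$H(\sigma)\le16\eta\ln(220/\eta)\ln e(P_Q)<0.155\ln e(P_Q).$$
By item 2 of Lemma 4.5, any two vertices of $Q$ both belong to $R$ with probability at least $1-2\eta$. Item 3 and Lemma 5.4 then give
$$H(\sigma)\ge H(\sigma\mid R)\ge\mathbb E\ln e(P_Q[R])\ge\frac{1-2\eta}6\ln e(P_Q)>0.166\ln e(P_Q).$$
This contradiction proves the first assertion.

Now let $\mathcal K=\varnothing$, and pass to a component of $G$ that has an edge. Every vertex of a connected chordal graph is the source of some AMO, namely one given by a lexicographic breadth-first search from that vertex. So this pair is reduced.

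Suppose that its balance is $\varepsilon<1/(3d)$. Apply Lemma 4.5, and fix $x\in Q\setminus\{s\}$. Conditioned on $\mathcal E$ and $R$, the edge $x\to s$ has probability 1 if $x\notin R$, and probability $1/2$ if $x\in R$. Hence $\varepsilon\ge(1-d\varepsilon)/(2d)$. This gives $\varepsilon\ge1/(3d)$, a contradiction. ∎

## 6 Evaluation of the Bounds

**The dependence on $d$.** With no background knowledge, the star with $d$ leaves has $\delta=1/(d+1)$. So the second bound of Theorem 3.2 is tight within a factor of 3.

Background knowledge can make the balance smaller than that of the star. Take $d$ triangles $\{s,u,v_i\}$ sharing the edge $su$, and let $\mathcal K=\{s\to v_i:i\in[d]\}$. The star number is $d$. One consistent AMO has $s\to u$ and $u\to v_i$ for all $i$. The others arise by reversing exactly one of these $d+1$ edges. Thus $N=d+2$ and $\delta=1/(d+2)$.

**The number of queries.** Take $r$ disjoint stars with $d$ leaves each, so that $N=(d+1)^r$. In each star, a strategy must keep querying until it finds an edge directed to the center or has seen all $d$ edges. Even given the orientations of the other stars, this takes at least $d/2$ queries on average. Every strategy therefore needs at least
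$$\frac{d\ln N}{2\ln(d+1)}$$
queries on average. This matches the average-case bound of Corollary 3.3 up to an absolute constant.

A single star has $N=d+1$ and needs $d$ queries in the worst case. Together with Theorem 3.2 and Corollary 3.3, this gives a characterization.

**Corollary 6.1.** *For a class of chordal graphs closed under induced subgraphs, the following are equivalent.*

1. *The star number is bounded on the class.*
2. *$\delta(G,\mathcal K)$ is bounded away from zero over all instances with $N\ge2$.*
3. *All instances of Problem 3.1 can be solved with $O(\log N)$ queries.*

**The entropy bound.** The two-element antichain shows that the factor $\varepsilon\ln(1/\varepsilon)$ in Theorem 5.1 has the optimal order. For complete graphs, our argument proves the Kahn–Saks theorem with a weaker constant, without the Brunn–Minkowski or Alexandrov–Fenchel inequalities.

**Finding the edge.** Adding one edge to $\mathcal K$ raises the max-clique-knowledge $k$ by at most 2. An edge of maximum balance can thus be found with $O(|E_G|)$ calls to the algorithm of Sharma (2023), each with parameter at most $k+2$. In general, Corollary 3.3 bounds only the number of queries, not the running time.

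## 7 Conclusion

The star number determines, up to a constant factor, how much one further edge of background knowledge is guaranteed to reveal. We have not optimized the constant 1300, and the examples in Section 6 leave open whether $\delta\ge1/(d+2)$ always holds. For $d=1$ this is the 1/3–2/3 conjecture. It also remains to close the factor $\log(d+1)$ between our worst-case upper and lower bounds on the number of queries.

# Supplementary Material

## A Proofs omitted from Section 3

*Proof of Corollary 3.3.* Put $\beta=1/(1300d)$. Each answer adds an edge to $\mathcal K$ and leaves $G$ unchanged, so Theorem 3.2 applies as long as two candidates remain. After $t$ queries at most $(1-\beta)^tN$ candidates remain, and hence $t\le(\ln N)/\beta$.

For uniformly random $\alpha$, each answer has entropy at least $\beta\ln(1/\beta)$ conditioned on the earlier answers. The full sequence of answers has entropy $\ln N$. By the chain rule, its expected length is at most $\ln N/(\beta\ln(1/\beta))$. ∎

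*Proof of Proposition 3.4.* We use induction on the number of vertices. If $G$ is disconnected, a uniformly random consistent AMO orients its components independently. We pass to a component with at least two consistent AMOs, which does not increase $\delta$.

Suppose that $G$ is connected and that $s$ is the source of every consistent AMO. Let $\mathcal K'$ consist of the edges of $\mathcal K$ that avoid $s$, together with $x\to y$ for every edge $xy$ with $x\in\Gamma(s)$ and $y\notin\Gamma(s)\cup\{s\}$. Adding $s$ as a source to an AMO of $G-s$ gives an AMO of $G$ exactly when all these edges $x\to y$ are present. So deleting $s$ is a bijection from $\mathrm{AMO}(G,\mathcal K)$ to $\mathrm{AMO}(G-s,\mathcal K')$, and it preserves $\delta$. ∎

## B Proofs omitted from Section 4

*Proof of Observation 4.2.* Write $\mathrm{pa}(v)$ for the set of parents of $v$ in $D$. Clearly $s\in T$. Let $v\in T\setminus\{s\}$, and let $u$ be the last vertex of the nonempty clique $\mathrm{pa}(v)$. Every other parent of $v$ is a parent of $u$. Conversely, every proper ancestor of $u$ is an ancestor of $v$, and hence a parent of $v$. So $u\in T$ and $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Making $v$ a child of $u$ defines the required tree.

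If $T\ne\{s\}$, the leaves are pairwise non-adjacent neighbors of $s$, so there are at most $d$ of them. ∎

*Proof of Lemma 4.3.* Let $a$ be the source of $D[A]$. We first show that $\Gamma(A)=\mathrm{pa}(a)$. The inclusion $\mathrm{pa}(a)\subseteq\Gamma(A)$ is clear. Let $x\in T$ be adjacent to $b\in A$. By (F1), $D[A]$ has a path $a=b_0\to\dots\to b_j=b$. If $x$ is adjacent to $b_i$ with $i\ge1$, then $x$ and $b_{i-1}$ are both parents of $b_i$, so they are adjacent. By induction $x$ is adjacent to $a$, and thus $x\in\mathrm{pa}(a)$.

So $\Gamma(A)$ is a nonempty clique in $T$. It is contained in the tree path from $s$ to its deepest vertex $q$. It is not this whole path, since otherwise $a\in T$. Choose a vertex $p\notin\Gamma(A)$ on the path. Then $p\to q\in D$, and $p$ is adjacent to all of $\Gamma(A)$ and to none of $A$.

Suppose that $\alpha\in\Omega$ contains $p\to q$ and an edge $b\to x$ with $b\in A$ and $x\in T$. Since $p$ and $b$ are non-adjacent, $x\to p\in\alpha$. Prepending $p$ to a shortest path from $q$ to $b$ in $G[A\cup\{q\}]$ gives an induced path. By (F1), $\alpha$ directs this path from $p$ to $b$. Together with $b\to x\to p$, this contradicts acyclicity. ∎

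*Proof of Lemma 4.4.* By acyclicity, every member of $\Omega$ agrees with $D$ on each branch that is not free. Suppose that no branch is free. Then every member of $\Omega$ agrees with $D$ on $T$ and, by Lemma 4.3, has source $s$. This is impossible for a reduced pair, so we can fix a free branch $Q^*$.

Fix $\alpha\in\Omega$. Call $v\in T\setminus\{s\}$ *active* if $\alpha$ has an edge from the subtree rooted at $v$ to a proper tree ancestor of $v$. We claim that each vertex has at most one active child. Suppose that $b\to x$ and $b'\to x'$ witness that two siblings are active. Then $b$ and $b'$ are non-adjacent, and both are adjacent to $x$ and $x'$. Morality forces $x\ne x'$, $x\to b'$ and $x'\to b$. These edges close a directed cycle, which proves the claim.

Walk down the tree from $s$. At each vertex, move to the active child if there is one. Otherwise, move to a child in $Q^*$ if possible, and to any child if not. Let $Q$ be the resulting branch. An edge of $\alpha$ from $T\setminus Q$ into $Q$ would give an active child outside $Q$ of a vertex of $Q$. So there is no such edge.

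If $Q=Q^*$, we are done. Otherwise the walk left $Q^*$ by moving to an active vertex $v$. An edge witnessing that $v$ is active ends in $Q$, and hence also starts in $Q$. On this edge $\alpha$ disagrees with $D$, so $Q$ is free. ∎

## C Proofs omitted from Section 5

*Proof of Lemma 5.3.* Put $u=a_{z-1}a_z$ and $L=L_z=\ln(1/u)$. We first fix the chains $X_t$. Let
$$[n]=J_0\supsetneq J_1\supsetneq\dots\supsetneq J_h=\{z\}$$
be the distinct intervals obtained by successively intersecting their cells that contain $z$. These intervals do not depend on $\sigma$, and Algorithm 1 returns $z$ exactly when it follows them.

Call step $i\in[h]$ *wrong* if the chain that produces $J_i$ from $J_{i-1}$ errs on $z$. Let $W$ be the number of wrong steps, and let $w$ be the number of steps whose chain does not contain $z$. By Observation 5.2, each step is wrong with probability at most $2\varepsilon$, and $\mathbb E_\sigma W\le2\varepsilon w$.

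**A comparison measure.** Put $m_i=m_{I_z}(J_i)$. Let $\nu_i$ be the expected number of ends in $J_i$ of the cell of $X$ that contains $z$. Both sequences are non-increasing, and $\nu_i$ does not depend on $\sigma$. Call the index $i$ *light* if $m_i<\nu_i/2$. We need three facts.

(a) *$m_i\le2\nu_i$.* If the cell containing $z$ has no end in the interval $J_i$, then $J_i$ lies in the interior of that cell. In that case no cell has an end in $J_i$. In every other case, the cell pointed to has at most two ends in $J_i$.

(b) *Each index is light with probability at most $4\varepsilon$.* The difference $\nu_i-m_i$ is at most the contribution to $\nu_i$ from those values of $X$ that err on $z$. By Observation 5.2, this non-negative contribution has expectation at most $2\varepsilon\nu_i$. Now apply Markov's inequality.

(c) *$\ln(\nu_0/\nu_h)\le L$ and $\ln(m_0/m_h)\le2L$.* For the first bound, $\nu_0=2$ and $\nu_h\ge a_{z-1}+a_z\ge2u$. For the second, $m_0\le2$. A chain $X$ containing $z$ points to a cell whose maximum is $z$, and the minimum is also $z$ if $z-1\in X\cup\{0\}$. Therefore
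$$m_h\ge a_z+\max\{0,\ a_{z-1}+a_z-1\}\ge\max\{u,\ 3u-1\}\ge2u^2.$$

**The cost of the steps.** Put $\rho_i=m_i/m_{i-1}$. Algorithm 1 takes a wrong step $i$ with probability $\varepsilon\rho_i$. It takes any other step $i$ with probability $1-\varepsilon+\varepsilon\rho_i$, which is at least $\rho_i^{\,\varepsilon}$ by the weighted AM–GM inequality. By (c),
$$\ln\frac1{\varphi(z\mid I_z)}\le2\varepsilon L+W\ln\frac1\varepsilon+\sum_{i\text{ wrong}}\ln\frac{m_{i-1}}{m_i}.\tag{2}$$

Call step $i$ *bad* if it is wrong or if the index $i-1$ is light. By (b), each step is bad with probability at most $6\varepsilon$. We claim that
$$\sum_{i\text{ wrong}}\ln\frac{m_{i-1}}{m_i}\le W\ln4+\sum_{i\text{ bad}}\ln\frac{\nu_{i-1}}{\nu_i}+2L\cdot\mathbf 1[h\text{ is light}].\tag{3}$$

If $h$ is light, this follows from (c). Otherwise, consider a maximal run $i+1,\dots,j$ of bad steps that contains a wrong step. The index $j$ is not light, because either $j=h$ or step $j+1$ is not bad. By (a), the run contributes at most
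$$\ln(m_i/m_j)\le\ln4+\ln(\nu_i/\nu_j)$$
to the left side of (3). There are at most $W$ such runs, which proves (3).

The numbers $\ln(\nu_{i-1}/\nu_i)$ are non-negative, do not depend on $\sigma$, and sum to at most $L$. Taking expectations in (2) and (3) thus gives
$$\mathbb E_\sigma\ln\frac1{\varphi(z\mid I_z)}\le(2+6+8)\,\varepsilon L+2\varepsilon w\ln(4/\varepsilon).\tag{4}$$

**The number of steps.** It remains to show that $\mathbb Ew\le2L$ over the random chains. The cell of $X_t$ containing $z$ is $(l_t,r_t]$, where
$$l_t=\max\{x\in X_t\cup\{0\}:x<z\},\qquad r_t=\min\{x\in X_t\cup\{n\}:x\ge z\}.$$
The chain $X_t$ contributes to $w$ only if $z\notin X_t$ and one of the following holds.

1. *$r_t<r_j$ for all $j<t$.* Then none of $X_1,\dots,X_t$ contains $z$. By symmetry among these $t$ chains, the probability is at most $(1-a_z)^t/t$.
2. *$l_t>l_j$ for all $j<t$, and $l_t<z-1$.* In the same way, the probability is at most $(1-a_{z-1})^t/t$.
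3. *$t$ is the first index with $l_t=z-1$.* There is only one such $t$. If $z\notin X_t$ for this $t$, then $X_1\cup\{0\}$ misses $z-1$ or $z$. The expected total contribution is therefore at most $(1-a_{z-1})+(1-a_z)\le L$.

Summed over $t$, the first two cases contribute at most $\ln(1/a_z)+\ln(1/a_{z-1})=L$. Hence $\mathbb Ew\le2L$, and the lemma follows from (4). ∎

*Proof of Lemma 5.4.* Put $M=\mathbb E\ln e(P[R])$. Let $C$ be a longest chain of $P$, and let $b=|P\setminus C|$. We prove two lower bounds on $M$ and add them.

**First bound.** A poset with $r$ elements and longest chain of size $c$ splits into $c$ levels, each an antichain. Permuting the levels independently gives at least $2^{r-c}$ linear extensions.

Take a maximal family of disjoint incomparable pairs in $P$. The remaining elements form a chain, so there are at least $b/2$ pairs. Every chain of $P[R]$ misses an element of each pair contained in $R$. Hence
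$$2M\ge\gamma\,b\ln2.\tag{5}$$

**Second bound.** Regard a linear extension $\tau$ as a bijection from $P$ to $[n]$. Define the *gap* of $z$ by
$$g_z(\tau)=\tau(z)-\max\bigl(\{\tau(y):y<_Pz\}\cup\{0\}\bigr).$$
The gaps along any chain sum to at most $n$. With $a_z$ as in Lemma 2.1, this gives $\sum_za_zg_z(\tau)\le n$, and so $\prod_za_zg_z(\tau)\le1$ by the AM–GM inequality. Thus, for every poset and each of its linear extensions,
$$\sum_z\ln g_z(\tau)\le2\ln e(P).\tag{6}$$

Next, the gaps of the elements outside $C$ determine $\tau$. Indeed, at the first position where two extensions differ they hold incomparable elements, so one of these, say $z$, is outside $C$. All predecessors of $z$ in $P$ lie in the common prefix, so the gap of $z$ differs in the two extensions. It follows that
$$\sum_\tau\prod_{z\notin C}g_z(\tau)^{-2}\le\Bigl(\sum_{j\ge1}j^{-2}\Bigr)^b\le2^b.$$
We can therefore fix an extension $\tau$ whose gaps $g_z$ satisfy
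$$2\sum_z\ln g_z\ge\ln e(P)-b\ln2.\tag{7}$$

Let $U_z$ consist of the $g_z-1$ elements immediately before $z$ in $\tau$. None of them is below $z$ in $P$. So if $z\in R$, its gap in the restriction of $\tau$ to $P[R]$ is at least $1+|U_z\cap R|$. When $g_z>1$, concavity of the logarithm gives
$$\ln(1+|U_z\cap R|)\ge\frac{|U_z\cap R|}{|U_z|}\ln g_z.$$
Moreover, $\mathbb E\bigl[\mathbf 1[z\in R]\cdot|U_z\cap R|\bigr]\ge\gamma|U_z|$. Applying (6) to $P[R]$ and taking expectations, we obtain $2M\ge\gamma\sum_z\ln g_z$. By (7),
$$4M\ge\gamma\,(\ln e(P)-b\ln2).$$
Adding (5) gives $6M\ge\gamma\ln e(P)$. ∎
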